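# What a Diverging Model Still Remembers: A Lyapunov Spectrum Perspective on Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear stability analysis counts descent–ascent unlearning as successful when the weights escape from the trained minimum. We ask what the escaped weights still reveal about the forget labels. We answer this for overparameterized least squares and almost every step-size schedule. The entropy of one mini-batch meets two sharp thresholds, both given by the Lyapunov spectrum of the update. Above the upper threshold, the labels are erased exponentially fast in total variation, although the ascent steps keep reading them. Below the lower threshold, the final weights determine them to the same exponential precision as if the batches had been published. In between, any two candidate labelings can be told apart, but real-valued labels cannot be recovered to exponential precision. We also compute the exact rate at which information leaks. Mean-square divergence occurs in all three phases.

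## 1 Introduction

Machine unlearning aims to remove the influence of chosen samples from a trained model. A common method descends on the retain set while ascending on the forget set (Kurmanji et al., 2023). Chang and Khanna (2026) linearize this method at an interpolating minimum, start it from a Gaussian perturbation, and identify success with divergence. Their model specifies the whole distribution of the output, so a finer question has a definite answer: *once the weights have diverged, can an observer still tell what the forget labels were?* Two effects compete. Ascent writes the labels into the weights again and again, while instability amplifies the randomness that could hide them.

**Our approach.** The observer knows the features, the retain labels, the step sizes and the final weights. The initial perturbation and the mini-batches are secret. Let $h$ be the entropy of one batch and let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of the update. Put $\Gamma_i=\sum_{l\le i}(\lambda_1-\lambda_l)$. Suppose $n_r$ of the $n$ samples are retained and $\lambda_{n_r+1}<0<\lambda_1$. As the number of steps $k$ grows, we prove the following.

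| Phase | Batch entropy | Testing two labelings | Estimating real labels |
|---|---|---|---|
| Erased | $h>\Gamma_n$ | advantage $\le e^{-ck}$ | no better than the prior |
| Verifiable | $\Gamma_{n_r}<h<\Gamma_n$ | error probability $\to0$ | no exponential precision |
| Recoverable | $h<\Gamma_{n_r}$ | error probability $\to0$ | error $e^{(\lambda_{n_r+1}+o(1))k}$ |

**Contributions.** (1) We answer *when does divergence erase?* with an all-or-nothing threshold (Theorem 3.5). (2) We answer *how much leaks otherwise?* with an exact formula for the mutual information rate (Theorem 3.6). (3) We answer *when can the labels be reconstructed?* with a second, lower threshold (Theorem 3.7). (4) We evaluate these quantities for nearly orthogonal data. There, two runs that escape at almost the same rate can lie in opposite phases (Corollary 3.8 and Section 4).

## 2 Related Work

**Linear stability.** Wu et al. (2018) and Dexter et al. (2024) study the second moment of SGD near a minimum. Chang and Khanna (2026) extend the coherence measure of Dexter et al. to unlearning. In our regime the second moment always diverges (Proposition 3.4), so it cannot separate the phases.

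**Theory of unlearning.** Golatkar et al. (2020) measure forgetting by the information left in the weights. They and Sekhari et al. (2021) obtain guarantees by adding calibrated noise. Mavrothalassitis et al. (2025) show that descent–ascent can move away from the retrained model, which leaves open what its output reveals. Hyland and Tople (2019) study empirically whether the randomness of SGD itself gives privacy.

**Entropy and Lyapunov exponents.** Comparing these quantities is classical in fractal geometry. Camuto et al. (2021) use the comparison to bound the dimension of stationary laws of SGD. For matrix products acting on the projective line, see Hochman and Solomyak (2017) on dimension and arXiv:2612.37168 on absolute continuity. Conditioning on a random sequence of parameters follows Ledrappier and Young (1988) and, most closely, Peres, Simon and Solomyak (2006). The latter prove a sharp absolute continuity threshold for affine maps of the line. Our erasure proof adapts the near-orthogonality idea of Tsujii (2001) and the use of interpolation in Benoist and Quint (2018).

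Here the matrices do not commute, the dimension is arbitrary, and only one scalar varies per step. The process also diverges, and the object of interest is an unknown shift of its law. We know of no earlier counterpart of the leakage formula or of the gap between testing and reconstruction.

## 3 Theory

### 3.1 Background

**Model.** We use squared loss with linearly independent features $x_1,\dots,x_n$, so the sample Hessians are $H_i=x_ix_i^T$. The samples split into a retain set $D_r$ and a forget set $D_f$, of sizes $n_r$ and $n_f$. Nothing moves outside the span of the features, which we identify with $\mathbb R^n$.

The interpolator $w^*$ is linear in the labels. After subtracting the known contribution of the retain labels, $w^*=V\zeta$. Here $\zeta\in\mathbb R^{n_f}$ lists the forget labels, and the columns of $V$ form a basis of the space orthogonal to the retain features.

**Unlearning update rule.** As in Chang and Khanna (2026), the batch $a_k\subseteq[n]$ contains each retain sample with probability $B/n_r$ and each forget sample with probability $B/n_f$, all independently. For $S\subseteq[n]$, put
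$$G_S=\frac{\alpha}{B}\sum_{i\in S\cap D_f}H_i-\frac{1-\alpha}{B}\sum_{i\in S\cap D_r}H_i,\qquad J(S,t)=I+tG_S .$$
With $J_k=J(a_k,\eta_k)$, the weights after $k$ steps are
$$\theta_k=V\zeta+w_k,\qquad w_k=W_kw_0,\qquad W_k=J_k\cdots J_1,\qquad w_0\sim\mathcal N(0,I).$$
Changing the variance of $w_0$ only rescales $V$ and affects none of the limits below.

**Step sizes.** The schedule $(\eta_k)$ is public and takes values in an interval $[\eta_-,\eta_+]$, where $0<\eta_-<\eta_+$. The interval may be arbitrarily short. "Almost every schedule" refers to independent uniform $\eta_k$.

**Assumption 3.1.**

(a) $n_r\ge3$, $0<\alpha<1$ and $0<B<\min(n_r,n_f)$.

(b) The graph joining $i$ and $j$ whenever the coherence $\|H_i^{1/2}H_j^{1/2}\|_F=|\langle x_i,x_j\rangle|$ is nonzero is connected.

(c) $J(S,t)$ is invertible for all $S$ and all $t\in[\eta_-,\eta_+]$.

Condition (b) holds almost surely for features with a density. Condition (c) excludes finitely many step sizes. We assume all three unless stated otherwise.

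### 3.2 Information Measures for Unlearning

**Definition 3.2 (Distinguishability and leakage).** For a fixed schedule, $\mathsf M_k(\Delta)$ is the total variation distance between the laws of $w_k$ and $w_k+\Delta$. The leakage $\mathsf I_k$ is the mutual information between $\zeta\sim\mathcal N(0,I)$ and $\theta_k$.

Thus $\mathsf M_k(V\zeta'-V\zeta)$ is the best advantage in telling labels $\zeta$ from $\zeta'$. If it tends to $1$, no single law is close to both outputs, so they cannot both resemble retraining.

**Definition 3.3 (Entropy and gaps).** Let $\mathsf h$ be the binary entropy in nats and let $\sigma_i$ denote the $i$-th largest singular value. Define
$$h=n_r\mathsf h(B/n_r)+n_f\mathsf h(B/n_f),\qquad \lambda_i=\lim_k\tfrac1k\,\mathbb E\log\sigma_i(W_k),\qquad \Gamma_i=\sum_{l\le i}(\lambda_1-\lambda_l).$$
The expectation includes the schedule. We write $\chi=\sum_i\lambda_i=\mathbb E\log|\det J_1|$, so that $\Gamma_n=n\lambda_1-\chi$.

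**Proposition 3.4.** Assume only (a) and (c), and fix any schedule.

1. $\mathbb E|w_k|^2$ grows exponentially.
2. If every retain feature is orthogonal to every forget feature, then $\mathsf M_k(V\zeta)\to0$ for all $\zeta$.

So divergence does erase when the retain–forget coherence vanishes. The next section shows that interaction between the sets can change this.

### 3.3 Three Phases of Divergent Unlearning

Each statement holds for almost every schedule, with probabilities computed for that schedule.

**Theorem 3.5 (Erasure threshold).**

1. If $\lambda_1>0$ and $h>\Gamma_n$, there is $c>0$ such that $\sup_{|\Delta|\le e^{ck}}\mathsf M_k(\Delta)\le e^{-ck}$ for all large $k$.
2. Fix $\Delta\ne0$. If $\lambda_n<0$ and $h<\Gamma_n$, then $\mathsf M_k(\Delta)\to1$.

In case 2, labels from a fixed finite set, such as $\{\pm1\}^{n_f}$, can all be recovered with probability tending to one.

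**Theorem 3.6 (Exact leakage rate).** If $\lambda_1>0$, then
$$\lim_{k\to\infty}\frac{\mathsf I_k}{k}=\min_{0\le\rho\le1}\Big\{\rho\,(\Gamma_n-h)_++\sum_{i=n_r+1}^{n}\big(-\rho\lambda_1-(1-\rho)\lambda_i\big)_+\Big\}.$$

**Theorem 3.7 (Reconstruction threshold).** Let $\lambda_1>0$, $\zeta\sim\mathcal N(0,I)$ and $\epsilon>0$.

1. If $h<\Gamma_{n_r}$, some estimator based on $\theta_k$ satisfies $|\hat\zeta-\zeta|\le e^{(\lambda_{n_r+1}+\epsilon)k}$ with probability tending to one. It also identifies every batch used after step $\epsilon k$.
2. If $h>\Gamma_{n_r}$, then $\Pr(|\hat\zeta-\zeta|\le e^{-\epsilon k})\to0$ uniformly over all estimators.

*Discussion.* A volume count suggests the thresholds. Given the batches, $w_k$ fills a thin ellipsoid of volume about $e^{\chi k}$. There are about $e^{hk}$ typical batch histories, and their ellipsoids lie in a ball of volume about $e^{n\lambda_1k}$. They can fill the ball only if $h\ge\Gamma_n$. An observer with no candidate labels must work modulo the range of $V$. The same count in this $n_r$-dimensional quotient gives $\Gamma_{n_r}$. The main work is to prove that different histories overlap no more than volume forces them to. The results bear on two common practices.

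**Logging the seed.** If the batches are published, the observer can compute $W_k^{-1}\theta_k=W_k^{-1}V\zeta+w_0$. When $\lambda_{n_r+1}<0$, Lemma A.2 shows that the best error in this Gaussian model is $e^{(\lambda_{n_r+1}+o(1))k}$. Hence the exponent in Theorem 3.7(1) is optimal, and publishing the seed undoes erasure.

**Escaping faster.** The condition $h>\Gamma_n$ says that $\lambda_1<(h+\chi)/n$. For given entropy and volume growth, erasure places an *upper* bound on the escape rate.

### 3.4 Memorization and Forgetting

Normalized signal-plus-noise features have a Gram matrix close to $I$ when the signal is weak and the ambient dimension is large. This is the memorization regime, in which Chang and Khanna (2026) predict easy forgetting. Define
$$\lambda_F=\frac B{n_f}\,\mathbb E\log\Big(1+\frac{\eta_1\alpha}{B}\Big),\qquad \lambda_R=\frac B{n_r}\,\mathbb E\log\Big(1-\frac{\eta_1(1-\alpha)}{B}\Big),\qquad \mathsf g=\lambda_F-\lambda_R .$$

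**Corollary 3.8.** Let $n_f\le n_r$ and $\eta_+(1-\alpha)<B$. Let the Gram matrix tend to $I$ while Assumption 3.1 holds. Then $\lambda_1\to\lambda_F>0$, $\lambda_{n_r+1}\to\lambda_R<0$, and
$$\Gamma_n\to n_r\mathsf g,\qquad \Gamma_{n_r}\to(n_r-n_f)\mathsf g,\qquad \lim_k\frac{\mathsf I_k}k\to|\lambda_R|\min\Big\{n_f,\Big(n_r-\frac h{\mathsf g}\Big)_+\Big\}.$$

If $h<n_r\mathsf g$, the long-run outcome is therefore discontinuous in the data. Orthogonal samples are erased. Arbitrarily small connected coherence makes their labels perfectly distinguishable.

## 4 Example

Take $n_r=10^4$, $n_f=10$, $\alpha=0.6$, step sizes near $0.05$, and a Gram matrix sufficiently close to $I$. The following values come from Corollary 3.8; no simulation is involved.

| $B$ | $\lambda_1$ | $\Gamma_{n_r}$ | $\Gamma_n$ | $h$ | Phase |
|---|---|---|---|---|---|
| 1 | 0.00296 | 29.55 | 29.58 | 13.5 | Recoverable |
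| 5 | 0.00299 | 29.90 | 29.93 | 49.9 | Erased |

Both runs expand volume, and they escape at almost the same rate. The run with the noisier gradients is the one that reveals the labels.

## 5 Impact Statement

Divergence is not evidence that labels have been removed. In this model, removal depends on the entropy of the sampler and on keeping its output secret. Appendix A.1 states the limits of these conclusions.

## References

- *Absolute continuity of Furstenberg measures and barycentric subdivision* (2026). arXiv:2612.37168.
- Avila, Eskin, Viana (2023). Continuity of the Lyapunov exponents of random matrix products. arXiv:2305.06009.
- Benoist, Quint (2016). *Random Walks on Reductive Groups.* Springer.
- Benoist, Quint (2018). On the regularity of stationary measures. *Israel J. Math.*
- Camuto, Deligiannidis, Erdogdu, Gürbüzbalaban, Şimşekli, Zhu (2021). Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.
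- Chang, Khanna (2026). Why some models resist unlearning: a linear stability perspective. arXiv:2602.02986.
- Dexter, Ocejo, Keerthi, Gupta, Acharya, Khanna (2024). A precise characterization of SGD stability using loss surface geometry. *ICLR.*
- Golatkar, Achille, Soatto (2020). Eternal sunshine of the spotless net. *CVPR.*
- Hochman, Solomyak (2017). On the dimension of Furstenberg measure for $SL_2(\mathbb R)$ random matrix products. *Invent. Math.*
- Hyland, Tople (2019). An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919.
- Kurmanji, Triantafillou, Hayes, Triantafillou (2023). Towards unbounded machine unlearning. *NeurIPS.*
- Ledrappier, Young (1988). Dimension formula for random transformations. *Comm. Math. Phys.*
- Mavrothalassitis, Puigdemont, Levi, Cevher (2025). Ascent fails to forget. arXiv:2509.26427.
- Peres, Simon, Solomyak (2006). Absolute continuity for random iterated function systems with overlaps. *J. London Math. Soc.*
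- Sekhari, Acharya, Kamath, Suresh (2021). Remember what you want to forget. *NeurIPS.*
- Tsujii (2001). Fat solenoidal attractors. *Nonlinearity.*
- Wu, Ma, E (2018). How SGD selects the global minima in over-parameterized learning. *NeurIPS.*

## A Appendix

### A.1 Discussion about assumptions

The dynamics are exact for least squares. A diverging nonlinear network eventually leaves the region where its linearization is valid. The observer sees exact real weights, and the constants depend on the instance, so we claim no practical time scale.

Erasure concerns labels, with the features public, and it does not imply accuracy. Later descent on the retain set alone preserves it, being post-processing.

Constant schedules form a null set and are not covered. Theorems 3.5 and 3.7 do not treat equality at their thresholds. In the verifiable phase we rule out exponential precision, and leave slower consistent estimation open.

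### A.2 Lemmas and proofs

From now on the schedule is random. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-ck^{1/3}}$. Its conditional failure probabilities given the schedule then have summable means, so they tend to zero for almost every schedule. Constants in expressions such as $C^j$ and $O(\tau k)$ depend only on the instance. Constants in probability bounds may also depend on fixed parameters such as $\tau$.

A *letter* is one of the $N=2^n$ possible batches, and $a$ is the word of batches actually drawn. A word $b$ of length $L$ has probability $p(b)$ and product $W_b(t)=J(b_L,t_L)\cdots J(b_1,t_1)$. If $t$ is omitted, we use the scheduled step sizes at the positions occupied by $b$. Write $b_{(s,s']}$ for a subword and $W_{(s,s']}=J_{s'}\cdots J_{s+1}$. A word is *$\ell$-rich* if every $\ell$ consecutive letters include all $N$ letters.

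**Lemma A.1.** The $H_i$ generate the Lie algebra $\mathfrak{gl}_n$.

*Proof.* If two features satisfy $\langle x,y\rangle=c\ne0$, then
$$[xx^T,yy^T]=c(xy^T-yx^T),\qquad [xx^T,xy^T-yx^T]=|x|^2(xy^T+yx^T)-2c\,xx^T .$$
So the algebra contains $xy^T$ and $yx^T$. Also $[xy^T,yz^T]=|y|^2xz^T-\langle x,z\rangle yy^T$. By connectivity it contains every $x_ix_j^T$. ∎

**Lemma A.2 (Typical runs).** Fix $\tau>0$. Then
$$\sup_{|u|=1}\Pr\big(\big|\log|W_su|-\lambda_1s\big|>\tau k\big)\le Ce^{-ck}\qquad(s\le k).\tag{1}$$
Fix also $\Delta\ne0$. W.o.p., $a_{(0,k]}$ is $\lceil k^{1/3}\rceil$-rich and $|w_0|,|\zeta|\le k^{1/3}$. W.o.p., the following also hold with additive error at most $\tau k$, for all $0\le s\le s'\le k$ and $i\le n_f$:
$$\log p(a_{(s,s']})\approx-h(s'-s),\qquad \log|\det W_{(s,s']}|\approx\chi(s'-s),\qquad \log|w_s|\approx\lambda_1s,$$
$$\log|W_{(s,k]}^{-1}\Delta|\approx-\lambda_n(k-s),\qquad \log\sigma_i(W_{(s,k]}^{-1}V)\approx-\lambda_{n+1-i}(k-s).$$

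*Proof.* The Zariski closure of the group generated by the support of $J_1$ contains every invertible $J(S,t)$. By Lemma A.1 it is $GL_n$. So the support acts irreducibly on every exterior power.

For an i.i.d. product whose law has compact, irreducibly acting support, $L^{-1}\mathbb E\log|W_Lu|$ converges to the top exponent uniformly over unit vectors $u$ (Benoist and Quint, 2016, Theorem 4.28). Splitting time into long fixed blocks and applying Azuma's inequality gives (1).

The same argument applies to exterior powers of the inverse product. Apply it to $\Delta$ and to the wedges of $i$ columns of $V$. The largest norm among the images of these wedges is comparable to $\sigma_1\cdots\sigma_i$, which gives the last line. The other claims follow from Hoeffding's inequality, Gaussian bounds and union bounds. ∎

The next lemma says that the step sizes alone move two different histories relative to each other in every direction. Put $R=2n^2(N^2+1)^{2N}$.

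**Lemma A.3 (Transversality).** Let $a,b$ be any $\ell$-rich words of length $L$ whose last disagreement is at a position $s>R\ell$. Consider either of two maps.

(I) $\Psi(t)=W_b(t)^{-1}(W_a(t)u+\delta)$, where $|u|^2+|\delta|^2=1$.

(II) $\Psi(t)=W_b(t)^{-1}[\,W_a(t)u\mid Q\,]$, where $|u|=1$, $Q$ has $m\le n-3$ orthonormal columns, and $L-s\ge R\ell$.

Then, for every Borel set $A$,
$$\Pr(\Psi(\eta)\in A)\le CL\,\mathrm{vol}(A)^{1/(CL)},$$
where $C$ depends only on the instance.

*Proof.* We treat both maps together, with $m=0$ in (I) and $\delta=0$ in (II).

*Step 1: reduction to bounded length.* In each of the first $R$ segments of length $\ell$, choose at most $2N$ positions on which both words display every letter. By the choice of $R$, some pattern of letter pairs occurs in $2n^2$ segments. Keep these positions and position $s$. In (II), also keep positions chosen in the same way after $s$. Set every other $t_i$ to zero, which deletes the corresponding factors. Only finitely many kept configurations can arise. In Steps 2 and 3 we show that the restricted map has Zariski dense image over $\mathbb C$.

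*Step 2: the group generated before $s$.* Let $\mathcal V\subset GL_n\times GL_n$ be the set of pairs of products along one copy of the pattern. It is irreducible and contains the identity. The closures of its powers are increasing and irreducible, so they stabilize by the power $2n^2$. The limit $\mathcal G$ is a closed subsemigroup of an algebraic group, hence a group.

By Lemma A.1, its Lie algebra projects onto $\mathfrak{gl}_n$ in each factor. By Goursat's lemma, the derived algebra is either $\mathfrak{sl}_n\oplus\mathfrak{sl}_n$ or a graph $\{(\vartheta Y,Y)\}$. In the second case $\vartheta$ is an automorphism of $\mathfrak{sl}_n$, so $\vartheta Y=ZYZ^{-1}$ or $\vartheta Y=-ZY^TZ^{-1}$ for some invertible $Z$.

The transposed form is impossible. Since $\mathcal G$ normalizes its derived algebra, it would make $g_2^TZ^{-1}g_1Z$ scalar for every $(g_1,g_2)\in\mathcal G$. Take a position where $b$ has a letter $S$ consisting of one retain and one forget sample. Then $(I+tG_S)(I+t\widetilde G)$ is scalar for some $\widetilde G$ and all small $t$. Thus $G_S+\widetilde G$ and $G_S\widetilde G$ are scalar, so $G_S$ satisfies a quadratic equation. But $G_S$ has a positive, a negative and a zero eigenvalue.

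Hence $\mathcal G$ contains $SL_n\times SL_n$ or $\{(ZgZ^{-1},g):g\in SL_n\}$. In (II), the same construction shows that the common products $P$ after position $s$ are dense in $GL_n$. In (I), $P=I$.

*Step 3: dense image.* Put
$$K=J(b_s,t_s)^{-1}J(a_s,t_s),\qquad \delta'=J(b_s,t_s)^{-1}\delta,\qquad Q'=J(b_s,t_s)^{-1}P^{-1}Q .$$
The map is $g_2^{-1}[\,Kg_1u+\delta'\mid Q'\,]$, and we may let $(g_1,g_2)$ range over $\mathcal G$. Recall that $SL_n$ acts transitively on full-rank matrices with a fixed number of columns less than $n$. This settles the case $u=0$. It also settles the product case, after choosing $g_1$ so that the bracket has full rank.

In the graph case, choose $t_s$ so that $KZ$ is not scalar. If this were impossible, then $Z$ and $K'(0)=G_{a_s}-G_{b_s}$ would be scalar. A nontrivial combination of the $H_i$ can be scalar only if the features are orthogonal, which (b) excludes.

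The polynomial $v\wedge(KZv+\delta')$ now has nonzero quadratic part. So some $v$ is independent of $z=KZv+\delta'$. In (II), choose $P$ so that $[\,v\mid z\mid Q'\,]$ has full rank. Since $m+2<n$, for generic $Y$ there is $g\in SL_n$ with
$$g^{-1}[\,v\mid z\mid Q'\,]=[\,Z^{-1}u\mid Y\,].$$
At $(ZgZ^{-1},g)$ the map takes the value $Y$.

*Step 4: the bound.* Let $M=n(m+1)$ and $D(t)=\det W_b(t)$. The entries of $D\Psi$ are polynomials of degree at most $n$ in each variable. Each $M\times M$ minor of the Jacobian of $\Psi$ therefore equals $F/D^{2M}$, where $F$ has degree at most $d=2nM$ in each variable.

Dense image implies that some minor of the restricted map is not identically zero. There are finitely many kept configurations, and $(u,\delta,Q)$ ranges over a compact set. So some $F$ has a coefficient of modulus at least $c_0$, where $c_0>0$ depends only on the instance.

By the Remez inequality and equivalence of norms, a univariate polynomial $f$ of degree at most $d$ with a coefficient $\gamma$ satisfies $\Pr(|f(\eta_1)|<\xi|\gamma|)\le C\xi^{1/d}$. Fix the monomial of $F$ found above. Let $F_i(t_1,\dots,t_i)$ be the coefficient in $F$ of the part of that monomial in $t_{i+1},\dots,t_L$. Then $F_{i-1}$ is a coefficient of $F_i$ as a polynomial in $t_i$. Hence
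$$\Pr(|F(\eta)|<c_0\xi^L)\le CL\xi^{1/d}.$$

Outside this event, the minor has modulus at least $(\xi/C)^L$. Fix the variables not differentiated in it. By Bézout's theorem, each value has at most $(nM)^M$ regular preimages. The area formula gives
$$\Pr(\Psi(\eta)\in A)\le CL\xi^{1/d}+(C/\xi)^L\,\mathrm{vol}(A).$$
Take $\xi=C\,\mathrm{vol}(A)^{1/(2L)}$. ∎

We next estimate the density of the output. Put $\ell=\lceil k^{1/3}\rceil$ and $j=R\ell$, and let "rich" mean $\ell$-rich. Fix $\beta\le0$ and one of two settings.

- **$m=0$:** $\mathsf V$ is empty and $\theta=w_k+\Delta$, for a fixed $\Delta$ that may be zero.
- **$m=n_f$:** $\mathsf V=e^{\beta k}V$, $\Delta=0$ and $\theta=w_k+\mathsf V\zeta$.

For $E\in\mathbb R^{n\times m}$, let $\gamma_b(E,\cdot)$ be the density of $\mathcal N(0,W_bW_b^T+EE^T)$, and put $f_s(E,\cdot)=\sum_{|b|=s}p(b)\gamma_b(E,\cdot)$. We omit $E$ when $m=0$. For a concatenation $b=b'b''$,
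$$\gamma_b(E,w)=|\det W_{b''}|^{-1}\gamma_{b'}(W_{b''}^{-1}E,\,W_{b''}^{-1}w).\tag2$$
Let $T_s$ be the sum of $p(b)\gamma_b(\mathsf V,\theta)$ over rich words of length $k$ whose last disagreement with $a$ is at $s$. The case $s=0$ means $b=a$. Define
$$\mathcal E^m_\beta(\rho)=h+\chi+\rho(\Gamma_n-h)+\sum_{i=n-m+1}^n\big(\beta-\rho\lambda_1-(1-\rho)\lambda_i\big)_+ .$$

**Lemma A.4 (Competing histories).** Fix $\tau>0$. W.o.p., $T_s\le\exp(-k\mathcal E^m_\beta(s/k)+\tau k)$ for all $s\le k-j$. If $m=0$, this holds for all $s\le k$.

*Proof.* Write $\mathsf V_s=W_{(s,k]}^{-1}\mathsf V$ and $\Delta_s=W_{(s,k]}^{-1}\Delta$. For $s\le j$, apply (2) at time $j$. Since $W_{b'}W_{b'}^T\succeq C^{-j}I$, we have $f_j(\mathsf V_j,\cdot)\le C^j\prod_i\min\{1,1/\sigma_i(\mathsf V_j)\}$. Lemma A.2 gives the claim.

For $s>j$, use the window $(s_-,s_+]$ with $s_-=s-j-1$ and $s_+=\min(s+j,k)$. Condition on everything except the step sizes in this window, and suppose $a$ is rich. Let $a''$ and $b''$ be the subwords in the window. Summing (2) over prefixes gives
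$$T_s\le\frac{C^j\,p(a_{(s_+,k]})}{|\det W_{(s_+,k]}|}\max_{b''}f_{s_-}\Big(W_{b''}^{-1}\mathsf V_{s_+},\;W_{b''}^{-1}\big(W_{a''}w_{s_-}+\mathsf V_{s_+}\zeta+\Delta_{s_+}\big)\Big).$$
The maximum is over rich $b''$ whose last disagreement is at $s$. We write the last factor as $\Phi(\Psi(\eta))$, with $\Psi$ as in Lemma A.3 and $\Phi$ fixed by the conditioning.

If $m=0$, use (I). Put $r=|(w_{s_-},\Delta_{s_+})|$ and $\Phi(\psi)=f_{s_-}(r\psi)$. Then $\int\Phi\le|w_{s_-}|^{-n}$.

If $m=n_f$, use (II). Put $r=|w_{s_-}|$, factor $\mathsf V_{s_+}=Q\Lambda$ with $Q$ orthonormal, and set
$$\Phi([\,\psi\mid Y\,])=f_{s_-}(Y\Lambda,\;r\psi+Y\Lambda\zeta).$$
Restrict $\Phi$ to the set where $|\psi|\le C^j$ and the singular values of $Y$ lie in $[C^{-j},C^j]$. This set contains all values of $\Psi(\eta)$.

For fixed $Y$, the integral over $\psi$ is $r^{-n}$ times the mass that $f_{s_-}(Y\Lambda,\cdot)$ gives to a ball of radius $C^jr$. This density is a convolution with the law of $Y\Lambda\zeta'$, where $\zeta'$ is standard Gaussian. So that mass is at most $\prod_i\min\{1,C^jr/\sigma_i(Y\Lambda)\}$. In both settings we obtain
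$$\int\Phi\le C^j\,|w_{s_-}|^{-n}\prod_{i=1}^m\min\Big\{1,\frac{|w_{s_-}|}{\sigma_i(\mathsf V_{s_+})}\Big\}.$$

The set where $\Phi>e^{\tau k}\int\Phi$ has volume at most $e^{-\tau k}$. By Lemma A.3, $\Psi(\eta)$ hits it with probability at most $Cje^{-\tau k/(Cj)}$. Since $j=O(k^{1/3})$, this survives a union bound over the at most $kN^{2j+1}$ choices of $(s,b'')$. Substituting Lemma A.2 gives the claim with error $O(\tau k)$, and $\tau$ is arbitrary. ∎

**Lemma A.5 (Size of the density).** Let $\Delta=0$ and $\tau>0$. W.o.p.,
$$\Big|\log f_k(\mathsf V,\theta)+k\min_{[0,1]}\mathcal E^m_\beta\Big|\le\tau k .$$

*Proof.* *Upper bound on the density.* The sum $\sum_{s\le k-j}T_s$ is the joint density of $(\theta,a_{(k-j,k]})$ on the event that $a$ is rich, evaluated at the realized pair. So the probability that $a$ is rich and this sum is below $e^{-\tau k}f_k(\mathsf V,\theta)$ is at most $N^je^{-\tau k}$. Now apply Lemma A.4.

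*Lower bound.* Choose $s$ with $s/k$ within $1/k$ of a minimizer. Consider the words $b$ on $(s,k]$ that satisfy the bounds of Lemma A.2 on probability, determinant and singular values. There are at most $e^{h(k-s)+\tau k}$ of them. W.o.p., $\theta$ lies in the union $A$ of the sets
$$W_b\big(\mathrm{Ball}(e^{\lambda_1s+\tau k})+W_b^{-1}\mathsf V\,\mathrm{Ball}(k)\big).$$
The set $A$ depends only on the schedule. Enclosing each Minkowski sum in a box gives $\mathrm{vol}(A)\le\exp(k\mathcal E^m_\beta(s/k)+O(\tau k))$. The probability that $\theta\in A$ and $f_k(\mathsf V,\theta)<e^{-\tau k}/\mathrm{vol}(A)$ is at most $e^{-\tau k}$. ∎

### A.3 Proof of Theorem 3.5

**First part.** We show that averaging over batches damps the fine-scale part of the density. Give $\mathbb R^n\setminus\{0\}$ the metric $|dw|/|w|$, whose volume is $\mathfrak m(dw)=|w|^{-n}dw$. A matrix $g$ transports densities with respect to $\mathfrak m$ by
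$$(g_*\phi)(gu)=\kappa(g,u)\phi(u),\qquad \kappa(g,u)=\frac{|gu|^n}{|u|^n|\det g|}.$$
Let $\mathcal S_\epsilon$ be the averaging operator with kernel proportional to $(\epsilon-\mathrm{dist})_+$. It is self-adjoint, commutes with dilations, and contracts every $L^q$. It tends strongly to $I$ on $L^2$ as $\epsilon\to0$.

For a block length $L$, put $\mathcal P\phi=\sum_{|b|=L}p(b)(W_b)_*\phi$. Norms of outputs are taken over both $\mathfrak m$ and the step sizes of the block.

*Step 1: truncation.* Let $\omega=(h-\Gamma_n)/2$, and in this part take $\ell=\lceil\sqrt L\rceil$. Let $\mathbf 1_b(u)$ indicate that $b$ is $\ell$-rich and $p(b)\kappa(W_b,u)\le e^{-\omega L}$. Put
$$\mathcal P'\phi=\sum_bp(b)(W_b)_*(\mathbf 1_b\phi),\qquad \mathcal P''=\mathcal P-\mathcal P'.$$
By (1) and the law of large numbers, the indicator vanishes with probability at most $\delta_L$, uniformly in $u$, where $\delta_L\to0$. Hence
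$$\|\mathcal P'\|_{1\to1}\le1,\qquad\|\mathcal P''\|_{1\to1}\le\delta_L,\qquad\|\mathcal P''\|_{2\to2}\le C_0^L .$$

*Step 2: an $L^2$ estimate.* We claim that for large $L$, and then small $\epsilon$,
$$\|\mathcal P'(I-\mathcal S_\epsilon)\|_{2\to2}\le e^{-\omega L/4}.\tag3$$
Expand $\|\mathcal P'\phi\|_2^2$ over pairs of rich words $b,b'$. Since $\|g_*\phi\|_2^2=\int\kappa|\phi|^2d\mathfrak m$, the diagonal terms sum to at most $e^{-\omega L}\|\phi\|_2^2$. By Cauchy–Schwarz, the pairs that agree after position $R\ell$ contribute at most $N^{R\ell}e^{-\omega L}\|\phi\|_2^2$.

Each other pair contributes $\langle\phi,\mathcal T\phi\rangle$, where
$$\mathcal T\phi(u)=\mathbb E\big[c(\eta,u)\,\phi(W_{b'}^{-1}W_bu)\big]$$
and $c\ge0$ is bounded and invariant under dilations of $u$. Let $\Omega=\{1\le|u|<2\}$. By Lemma A.3(I), $\mathbf 1_\Omega\mathcal T$ has a kernel supported in a product of annuli, and its rows are uniformly integrable. Its column integrals are bounded because $\mathcal T$ is bounded on $L^1$.

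By Schur's test, the part of the kernel above a large level has small norm on $L^2$. The remainder is Hilbert–Schmidt. So $\mathbf 1_\Omega\mathcal T$ is compact, and $\|\mathbf 1_\Omega\mathcal T(I-\mathcal S_\epsilon)\|_{2\to2}\to0$.

By dilation invariance, the same bound holds on each annulus $2^i\Omega$. The output there depends on the input on boundedly many neighboring annuli. Summing gives $\|\mathcal T(I-\mathcal S_\epsilon)\|_{2\to2}\to0$. There are finitely many pairs, and $N^{R\ell}=e^{o(L)}$, so (3) follows.

*Step 3: interpolation.* Choose $K$ with $2e^{-\omega K/4}\le1/4$. For $L\ge2K$, define $q>1$ by $1/q=1-K/(2L)$. The Riesz–Thorin theorem with parameter $K/L$ gives
$$\|\mathcal P(I-\mathcal S_\epsilon)\|_{q\to q}\le2e^{-\omega K/4}+2\delta_L^{1/2}C_0^K\le\tfrac12$$
for large $L$ and then small $\epsilon$. Fix these, let later constants depend on them, and write $\mathcal Q=\mathcal P(I-\mathcal S_\epsilon)$.

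*Step 4: conclusion.* Let $\tilde f_k$ be the density of $w_k$ with respect to $\mathfrak m$, given the schedule. Then
$$\tilde f_{k+L}=\mathcal P\mathcal S_\epsilon\tilde f_k+\mathcal Q\tilde f_k,$$
with step sizes independent of $\tilde f_k$. The operator $\mathcal S_\epsilon$ maps probability densities to a bounded set in both $L^q$ and the Sobolev space $W^{1,1}$. Therefore $\sup_k\mathbb E\|\tilde f_k\|_q^q<\infty$.

Unroll the recursion over the last $i$ blocks. This gives $\tilde f_k=\phi+\psi$, where $\psi$ is $i$ independent copies of $\mathcal Q$ applied to $\tilde f_{k-iL}$. Thus $\mathbb E\|\psi\|_q\le C2^{-i}$. Every term of $\phi$ starts with $\mathcal S_\epsilon$ applied to a probability density. Both $\mathcal P$ and $\mathcal Q$ are bounded on $W^{1,1}$, uniformly in the step sizes, so $\|\phi\|_{W^{1,1}}\le C_1^i$. Take $i$ to be a small multiple of $k$, with $iL\le k$ and $C_1^i\le e^{\lambda_1k/8}$.

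Let $U=\{e^{\lambda_1k/2}\le|w|\le e^{2\lambda_1k}\}$. The Lebesgue density of $w_k$ is $f_k=|w|^{-n}\tilde f_k$, and
$$\mathsf M_k(\Delta)\le\Pr(w_k\notin U\mid\eta)+\int_U|f_k(w)-f_k(w-\Delta)|\,dw .$$
Suppose $|\Delta|\le e^{\lambda_1k/4}$. Bound the contribution of $\phi$ by integrating the gradient of $|w|^{-n}\phi$ along segments. Bound that of $\psi$ by Hölder's inequality on an annulus of $\mathfrak m$-measure $O(k)$. Uniformly in $\Delta$, the integral is at most
$$Ce^{-\lambda_1k/4}\|\phi\|_{W^{1,1}}+Ck\|\psi\|_q .$$
Together with (1), this gives $\mathbb E\sup_\Delta\mathsf M_k(\Delta)\le Ce^{-ck}$. Markov's inequality and Borel–Cantelli finish the proof.

**Second part.** Take $m=0$, and let $\hat f=\sum p(b)\gamma_b$, summed over rich words of length $k$. The term $b=a$ shows that w.o.p.
$$\hat f(w_k)\ge e^{-(h+\chi+3\tau)k}.\tag4$$
Now evaluate $\hat f$ at $w_k+\Delta$. Put $s_0=\lceil\epsilon k\rceil$. By Lemma A.4, the words whose last disagreement is after $s_0$ contribute at most $ke^{-(h+\chi+\epsilon(\Gamma_n-h)-\tau)k}$.

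By (2), the other words contribute at most $C^kf_{s_0}(w_{s_0}+\Delta_{s_0})$. Every Gaussian in $f_{s_0}$ has covariance between $C^{-s_0}I$ and $C^{s_0}I$. Moreover $|w_{s_0}|\le kC^{s_0}$ and $|\Delta_{s_0}|\ge e^{|\lambda_n|(k-s_0)-\tau k}$. For small $\epsilon$ and $\tau$, this contribution is at most $C^k\exp(-e^{ck})$.

Choose also $4\tau<\epsilon(\Gamma_n-h)$. Then w.o.p. (4) fails at $w_k+\Delta$. The corresponding level set of $\hat f$ depends only on the schedule and separates the two laws. ∎

### A.4 Proof of Theorem 3.6

We have
$$\mathsf I_k=\mathbb E\big[\log f_k(w_k)-\log f_k(V,\theta_k)\,\big|\,\eta\big].$$
Both densities are at most $C^k$. Bounding them below by the term $b=a$ shows that both logarithms have modulus at most $Ck+|w_0|^2+|\zeta|^2$. After division by $k$ they are therefore uniformly integrable. By Lemma A.5,
$$\mathsf I_k/k\to\min\mathcal E_0^{n_f}-\min\mathcal E^0_0 .$$
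If $h\le\Gamma_n$, the second minimum is $h+\chi$, which gives the formula. If $h>\Gamma_n$, both minima equal $n\lambda_1$, attained at $\rho=1$, and the formula also gives zero. ∎

### A.5 Proof of Theorem 3.7

Write $\mathcal E_\beta=\mathcal E_\beta^{n_f}$. Its slope in $\rho$ is at least
$$\Gamma_n-h-\sum_{i>n_r}(\lambda_1-\lambda_i)=\Gamma_{n_r}-h,\tag5$$
with equality wherever all the arguments of $(\cdot)_+$ are positive.

**First part.** Draw $(b,w_0',\hat\zeta)$ from the posterior given $\theta_k$ and the schedule. This draw has the same law as the true run, jointly with $(\theta_k,\eta)$. It therefore also satisfies Lemma A.2. Put $s_0=\lceil\epsilon_0k\rceil$ for a small $\epsilon_0>0$. By Lemmas A.4 and A.5 and by (5), w.o.p. the posterior mass of rich words with last disagreement in $(s_0,k-j]$ is exponentially small.

It remains to exclude a last disagreement at some $s>k-j$. Put $s_1=\lfloor(1-\epsilon_1)k\rfloor$. Since $\lambda_1>0$, we can choose $\epsilon_1>0$ so small that, for large $k$, every product of $k-s_1$ inverse steps maps $V\,\mathrm{Ball}(k)$ into $\mathrm{Ball}(e^{\lambda_1s_1})$.

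For $s'\ge s_1$, let $A_{s'}$ be the union of the sets $W_{b'}\mathrm{Ball}(2e^{\lambda_1s_1+\tau k})$. Here $b'$ ranges over the words on $(s_1,s']$ that satisfy the probability and determinant bounds of Lemma A.2. This set depends only on step sizes up to $s'$, and
$$\mathrm{vol}(A_{s'})\le\exp\big(n\lambda_1s'-(\Gamma_n-h)(s'-s_1)+O(\tau k)\big).$$
Because the posterior draw is typical, w.o.p. for all $s'\ge s_1$,
$$W_{b_{(s',k]}}^{-1}\big(W_{(s',k]}w_{s'}+V\zeta\big)\in A_{s'} .$$
Take $s'=s-j-1$ and rescale by $|(w_{s'},V\zeta)|\ge e^{\lambda_1s'-\tau k}$. Since $h<\Gamma_n$, the rescaled set has volume at most $e^{-ck}$ for small $\tau$. Apply Lemma A.3(I) to the step sizes in $(s',k]$, with a union bound over $s$ and all rich words on that window with last disagreement at $s$. W.o.p., none of them satisfies the inclusion.

So w.o.p. $a$ and $b$ agree after $s_0$. Both runs end at $\theta_k$, hence
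$$W_{(s_0,k]}^{-1}V(\zeta-\hat\zeta)=w'_{s_0}-w_{s_0}.$$
Lemma A.2 gives $|\zeta-\hat\zeta|\le\exp\big(\lambda_{n_r+1}k+O((\epsilon_0+\tau)k)\big)$. Take $\epsilon_0$ and $\tau$ small compared with $\epsilon$.

**Second part.** We first show that
$$d:=\min\mathcal E_0-\min\mathcal E_{-\epsilon}<n_f\epsilon .$$
Let $\rho$ minimize $\mathcal E_{-\epsilon}$. Then $\mathcal E_0(\rho)\le\mathcal E_{-\epsilon}(\rho)+n_f\epsilon$. This is strict if some argument of $(\cdot)_+$ in $\mathcal E_{-\epsilon}(\rho)$ is negative. Otherwise $\rho<1$, because $\lambda_1>0$, and all the arguments in $\mathcal E_0(\rho)$ are positive. By (5), increasing $\rho$ slightly then decreases $\mathcal E_0$. This proves the claim.

Write $\zeta=\zeta^\circ+e^{-\epsilon k}\zeta'$, with independent $\zeta^\circ\sim\mathcal N(0,(1-e^{-2\epsilon k})I)$ and $\zeta'\sim\mathcal N(0,I)$. The likelihood ratio between the joint law of $(\zeta^\circ,\theta_k)$ and the product of its marginals is
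$$\frac{f_k(e^{-\epsilon k}V,\;\theta_k-V\zeta^\circ)}{f_k(V,\theta_k)}.$$
By Lemma A.5, it is at most $e^{(d+2\tau)k}$ w.o.p.

If an estimator succeeds and $|\zeta'|\le k$, then $|\hat\zeta-\zeta^\circ|\le(k+1)e^{-\epsilon k}$. Under the product law this has probability at most $Ck^{n_f}e^{-n_f\epsilon k}$. The success probability is therefore at most
$$o(1)+Ck^{n_f}e^{(d+2\tau-n_f\epsilon)k},$$
uniformly over estimators. This tends to zero for small $\tau$. ∎

### A.6 Proofs of Proposition 3.4 and Corollary 3.8

**Proposition 3.4.** Let $\bar G=\mathbb EG_{a_1}$. Every nonzero $v$ in the range of $V$ has $v^T\bar Gv>0$. By Jensen's inequality,
$$\mathbb E\big[|w_k|^2\mid\eta\big]\ge\Big\|\prod_{i\le k}(I+\eta_i\bar G)\Big\|_F^2\ge\big(1+\eta_-\lambda_{\max}(\bar G)\big)^{2k}.$$

In the orthogonal case, the range of $V$ is the span of the forget features and is invariant. On it $J_i\succeq I$, and $J_i\succeq(1+c)I$ whenever $a_i\supseteq D_f$. Hence $W_k^{-1}V\zeta\to0$ almost surely. Given the batches, the total variation distance is at most $\min\{1,|W_k^{-1}V\zeta|\}$. Convexity and dominated convergence conclude the proof. ∎

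**Corollary 3.8.** After a rotation, the features are the columns of the square root of the Gram matrix. In the limit every $J(S,t)$ is diagonal. The exponents are then $\lambda_F$ with multiplicity $n_f$ and $\lambda_R$ with multiplicity $n_r$.

Lyapunov exponents of compactly supported laws on $GL_n$ are continuous under weak convergence together with Hausdorff convergence of supports (Avila, Eskin and Viana, 2023, Theorem B, applied to exterior powers). This gives the limits of the exponents and thresholds.

The expression minimized in Theorem 3.6 converges uniformly to $\rho(n_r\mathsf g-h)_++n_f(|\lambda_R|-\rho\mathsf g)_+$. Its minimum is attained at $\rho=0$ or at $\rho=|\lambda_R|/\mathsf g$, which gives the stated rate. ∎
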